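# The $\mathcal H_2$-Norm Problem of CSVIU Systems: PSPACE-Completeness under Gaussian Noise and the Limits of the Lyapunov Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CSVIU system has linear drift and a noise gain that is affine in the absolute values of the state. Its stability test is a linear Lyapunov equation. This paper asks whether its long-run $H_2$-norm, the mean output power, is equally easy to obtain. We consider rational systems of variable dimension $n$ that pass the test. For every noise whose coordinates have uniformly bounded moments of some order above two, estimating the norm within a factor $\gamma^n$ is PSPACE-hard for each $1<\gamma<\pi/(\pi-2)$. This holds already for layered systems, which have diagonal drift and no feedback between coordinates. For Gaussian noise the norm is computable in polynomial space, so the problem is PSPACE-complete. For layered systems with Gaussian noise, the Lyapunov equation gives an estimate within $n(\pi/(\pi-2))^n$, and this base is optimal in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. The hard instances have exponentially slow modes and gains of both signs. With zero drift, nonnegative gains and Gaussian noise, computing the norm to a prescribed number of bits is still #P-hard.

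## 1. Introduction

A model of uncertainty is useful for design only if its performance can be evaluated. Worst-case models often fail in this respect [3]. Linear systems with white multiplicative noise do not, since their second moments satisfy linear equations [1]. The CSVIU approach (Control and State Variation Increase Uncertainty) [8, 14] represents modeling errors by noise, and so appears to belong to the tractable side. Its non-controlled version, studied by do Val and Campos [7], is

$$
\Theta:\quad
\begin{aligned}
x(k+1)&=Ax(k)+\bigl(\sigma_x+\bar\sigma_x\operatorname{diag}(|x(k)|)\bigr)\varepsilon(k)+\sigma\omega(k),\\
y(k)&=Cx(k).
\end{aligned}
\tag{1.1}
$$

Here $x(k),\varepsilon(k)\in\mathbb R^n$, $\omega(k)\in\mathbb R^r$, and $|x|$ is the vector of absolute values. The vectors $\xi(k)=(\varepsilon(k),\omega(k))$ are i.i.d., with zero mean and identity covariance. We call the noise *$(p,K)$-admissible* if each coordinate has $L^p$-norm at most $K$, where $2<p\le3$. The coordinates need not be independent.

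With $x(0)=0$, the long-run and discounted $H_2$-norms are

$$
\mathcal P_2=\lim_{T\to\infty}\frac1T\sum_{k=0}^{T-1}E\|y(k)\|^2,
\qquad
\mathcal E_2^\alpha=\sum_{k\ge0}\alpha^kE\|y(k)\|^2\quad(0<\alpha<1).
$$

As in [7], no square root is taken. The analysis in [7] rests on the operators

$$
\mathcal L(U)=A^\top UA+\operatorname{Diag}(\bar\sigma_x^\top U\bar\sigma_x),
\qquad
\varpi(U)=\operatorname{tr}\bigl(U(\sigma\sigma^\top+\sigma_x\sigma_x^\top)\bigr),
$$

where $\operatorname{Diag}$ keeps the diagonal of a matrix. We call $\Theta$ *stable* if $\mathcal L$ has spectral radius less than one. In that case $L=\mathcal L(L)+C^\top C$ has a unique solution, and we call $\varpi(L)$ the *Lyapunov value*. Both the stability test and this value take polynomial time.

In [7], $\mathcal P_2$ is identified with $\varpi(L)$. That identity omits a term involving first absolute moments (Remark 2.2). One might hope to repair it by a larger equation or a matrix inequality, at least for Gaussian noise. Thus we ask: *how well can any efficient method estimate the $H_2$-norm of a stable CSVIU system?*

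**Layered systems and estimates.** Two definitions make the answer precise.

**Definition 1.1.** System $\Theta$ is *layered* if

1. $A$ is diagonal with entries in $(-1,1)$, $\sigma$ is square and diagonal, and $y=x_n$;
2. there are levels $\operatorname{lev}(j)\in\{0,\dots,n-1\}$ such that the $(j,i)$ entries of $\sigma_x$ and $\bar\sigma_x$ vanish unless $\operatorname{lev}(j)=\operatorname{lev}(i)+1$.

**Definition 1.2.** An *estimate within a factor $F$* of a quantity $V\ge0$ is a rational number $U$ with $V\le U\le FV$.

In complexity statements, the data are rational and written in binary, and $n$ is part of the input. Set

$$
\chi=\sqrt{2/\pi},\qquad \gamma_*=\frac1{1-\chi^2}=\frac{\pi}{\pi-2}=2.75\ldots
$$

For admissible noise, we show that estimating $\mathcal P_2$ within $\gamma^n$ is PSPACE-hard on layered systems whenever $1<\gamma<\gamma_*$. A single reduction serves all $(p,K)$-admissible laws. For Gaussian noise there are two matching upper bounds. Polynomial space suffices for every stable system, and $n\varpi(L)$ is an estimate within $n\gamma_*^n$ for every layered one. On layered Gaussian systems, therefore, the Lyapunov value can be exponentially wrong, yet no polynomial-time method attains a smaller base unless $\mathrm P=\mathrm{PSPACE}$.

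The reduction stores a truth value in the variance of a coordinate. Absolute values in the noise gain let one variance act nonlinearly on the next, which yields logic gates. Slowly fluctuating coordinates supply the Boolean variables. A still slower coordinate averages over one of these variables, and thereby evaluates a quantifier.

We know of no earlier complexity result for CSVIU systems. The closest results concern transition rules that can themselves encode a computation. Braverman, Rojas and Schneider [5] give tight space bounds for invariant measures of noisy nonlinear maps. Bhatnagar, Bogdanov and Mossel [2] prove PSPACE-completeness of testing convergence for Markov chains specified by circuits. In our instances the conditional mean is linear and diagonal, the dynamics is a mean-square contraction, and the coordinates form an acyclic network.

Several ingredients have precedents. Encoding bits in noise or in its variance appears in [10, 11], and random quantifiers appear in [12]. Averaging through Poisson equations is classical [13]; see [16] for quantitative results, and [18] for elliptic homogenization with infinitely many scales. What the reduction needs is an averaging bound for $n$ scales in which the exponent of the small parameter does not deteriorate with $n$. We prove one using Stein's equation [6].

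Section 2 relates the norm to the Lyapunov value and proves the bounds for layered systems in Proposition 2.3. Section 3 establishes the averaging estimate, Theorem 3.3. Section 4 contains the reduction (Theorem 4.3), the polynomial-space algorithm (Theorem 4.5) and their consequences (Corollaries 4.6 and 4.7). It ends with the case of nonnegative gains. Section 5 concludes.

## 2. Energy Measurements and the Lyapunov Value

Write $\|x\|_U^2=x^\top Ux$, and let $N$ denote a standard Gaussian variable, so that $E|N|=\chi$. Let $\mathcal W_d(U)$ be the vector on the diagonal of $\bar\sigma_x^\top U\sigma_x+\sigma_x^\top U\bar\sigma_x$. We abbreviate the state equation as

$$
x(k+1)=\Psi(x(k),\xi(k)),\qquad \Psi(x,\xi)=Ax+\Sigma(x)\xi .
$$

For a stable system, let $S=\sum_{k\ge0}\mathcal L^k(I)$. Then $S\succeq I$ and $\mathcal L(S)=S-I$. Choose an integer $H\ge2$ such that

$$
S\preceq HI,\quad \|C\|^2\le H,\quad \|\mathcal W_d(L)\|_1\le H,\quad
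\operatorname{tr}\bigl(\Sigma(x)^\top S\Sigma(x)\bigr)\le H^2(1+\|x\|_S)^2\ \ \text{for all }x.
$$

For rational data such an $H$ can be found in polynomial time, because $S$ and $L$ solve linear equations. Put $\theta=1-1/(2H)$, and $[\![X]\!]=(E\|X\|_S^2)^{1/2}$ for a random vector $X$.

The first lemma is an elementary application of synchronous coupling.

**Lemma 2.1.** *Suppose that $\Theta$ is stable. If $(X,X')$ is independent of $\xi$, then*

$$
[\![\Psi(X,\xi)-\Psi(X',\xi)]\!]\le\theta[\![X-X']\!].
\tag{2.1}
$$

*There is a unique square-integrable invariant law. Let $x_\infty$ have this law, and let $x(0)=0$. Then $[\![x(k)]\!]\le2H^2$, and $x(k)$ can be coupled with $x_\infty$ so that $[\![x(k)-x_\infty]\!]\le2H^2\theta^k$. Moreover,*

$$
\mathcal P_2=E\|Cx_\infty\|^2=\varpi(L)+\langle\mathcal W_d(L),E|x_\infty|\rangle,
\tag{2.2}
$$

$$
|(1-\alpha)\mathcal E_2^\alpha-\mathcal P_2|\le16H^6(1-\alpha).
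\tag{2.3}
$$

*Proof.* Since $\bigl||x_i|-|x_i'|\bigr|\le|x_i-x_i'|$,

$$
E\|\Psi(x,\xi)-\Psi(x',\xi)\|_S^2\le\|x-x'\|_{\mathcal L(S)}^2\le(1-1/H)\|x-x'\|_S^2 .
$$

This gives (2.1). The transition operator is thus a contraction in the quadratic Wasserstein metric, and has a unique fixed point. From $[\![\Psi(0,\xi)]\!]\le H$ we get $[\![x(k)]\!]\le H/(1-\theta)=2H^2$. The same bound holds for $x_\infty$, and the coupling estimate follows.

Consequently $\bigl|E\|y(k)\|^2-E\|Cx_\infty\|^2\bigr|\le8H^5\theta^k$. This proves the first equality in (2.2), and (2.3) follows by summation. For the second equality, integrate

$$
E\|\Psi(x,\xi)\|_L^2=\|x\|_L^2-\|Cx\|^2+\langle\mathcal W_d(L),|x|\rangle+\varpi(L)
$$

against the invariant law. ∎

**Remark 2.2.** The last term of (2.2) is missing from [7, Corollary 2.3]. The proof of [7, Lemma 2.1] assigns zero mean to the product of the current noise with the sign vector of the next state, but that sign depends on the same noise. For example, take

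$$
x_1(k+1)=\omega(k),\qquad x_2(k+1)=(1-|x_1(k)|)\varepsilon_1(k),\qquad y=x_2 .
$$

Then $\varpi(L)=2$, whereas $\mathcal P_2=2-2E|\omega|$. We do not use the norm formulas of [7].

### 2.1. Layered Systems

**Proposition 2.3.** *Every layered system is stable and satisfies $\mathcal P_2\le n\varpi(L)$. If the noise is Gaussian, then*

$$
\gamma_*^{-n}\varpi(L)\le\mathcal P_2\le n\varpi(L).
$$

*Proof.* Write $A=\operatorname{diag}(a_j)$, $\sigma=\operatorname{diag}(d_j)$, $\sigma_x=(c_{ji})$ and $\bar\sigma_x=(b_{ji})$. If matrix entries are ordered by level, $\mathcal L$ is triangular with eigenvalues $a_ia_j$. Hence the system is stable.

Let $x$ have the invariant law. The moments $X_j=Ex_j^2$ satisfy

$$
(1-a_j^2)X_j=d_j^2+\sum_iE(c_{ji}+b_{ji}|x_i|)^2 .
$$

Define $Y_j$ by

$$
(1-a_j^2)Y_j=d_j^2+\sum_i(c_{ji}^2+b_{ji}^2Y_i).
\tag{2.4}
$$

The operator $\mathcal L$ preserves diagonal matrices, and its restriction to them is the transpose of the linear map $Y\mapsto(a_j^2Y_j+\sum_ib_{ji}^2Y_i)_j$. Thus $Y_n=\varpi(L)$, while $X_n=\mathcal P_2$. At level zero, $X_j=Y_j$.

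We claim that $X_j\le(l+1)Y_j$ at level $l$. Indeed, if $X_i\le lY_i$ at level $l-1$, Cauchy–Schwarz gives

$$
E(c+b|x_i|)^2\le\bigl(|c|+|b|\sqrt{lY_i}\bigr)^2\le(l+1)(c^2+b^2Y_i).
$$

This proves the upper bound.

Now let the noise be Gaussian. The noise coordinates that enter the equation for $x_i$ are independent of the trajectories at lower levels. Given those trajectories, $x_i(k)$ is therefore centered Gaussian. It follows that $E|x_i(k)|\le\chi(Ex_i(k)^2)^{1/2}$, and this inequality passes to the invariant law. With $t=|b|\sqrt{X_i}$ we obtain

$$
E(c+b|x_i|)^2\ge c^2-2\chi|c|t+t^2\ge\gamma_*^{-1}\max(c^2,t^2).
$$

By induction, $Y_j\le R_lX_j$ at level $l$, where $R_0=1$ and $R_l=\gamma_*(1+R_{l-1})$. Finally,

$$
R_l\le\gamma_*^l\Bigl(1+\frac{\gamma_*}{\gamma_*-1}\Bigr)=\gamma_*^l(1+\pi/2)\le\gamma_*^{l+1}\le\gamma_*^n. \qquad ∎
$$

## 3. Separated Time Scales and Averaging

A *network* on the nodes $1,\dots,n$ consists of coefficients $b_{ji},c_{ji},d_j$, where $(b_{ji})$ and $(c_{ji})$ have the pattern in Definition 1.1. Node $i$ is a *parent* of $j$ if $(b_{ji},c_{ji})\ne(0,0)$.

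Let $\rho\le1/2$ be a power of two, and set $\mu_j=\rho^{2j}$ and $h_j=\mu_j^2/2$. The network defines the layered system

$$
\Theta_\rho:\quad
\begin{aligned}
x_j(k+1)&=(1-h_j)x_j(k)+\mu_j\eta_j(k),\\
\eta_j(k)&=d_j\omega_j(k)+\sum_i(c_{ji}+b_{ji}|x_i(k)|)\varepsilon_i(k).
\end{aligned}
$$

Nodes with larger indices are slower. This order need not agree with the order of the levels.

Let $E_k$ denote conditional expectation given the noise before time $k$. Then $E_k\eta_j(k)=0$ and $E_k\eta_j(k)^2=q_j(x(k))$, where

$$
q_j(x)=d_j^2+\sum_i(c_{ji}+b_{ji}|x_i|)^2 .
$$

We describe the limit $\rho\to0$ by eliminating the nodes from fastest to slowest. Let $\Pi_0$ be the identity on functions of $x$. For $j=1,\dots,n$, define

$$
v_j=\Pi_{j-1}q_j,\qquad s_j=\sqrt{v_j},
$$

$$
\Gamma_jF(x)=E\,F(x_1,\dots,x_{j-1},s_j(x)N,x_{j+1},\dots,x_n),\qquad \Pi_j=\Gamma_j\Pi_{j-1}.
$$

By induction, $v_j$ depends only on variables of index greater than $j$ and level less than $\operatorname{lev}(j)$. Indeed, each earlier $\Gamma_i$ removes $x_i$ and can replace it only by variables of larger index and lower level. In particular, $\Pi_jF$ depends only on $x_{j+1},\dots,x_n$, and $v_n$ is a constant.

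For the next two lemmas, assume that the noise is $(p,K)$-admissible, that $x(0)=0$, and that for every $j$

$$
|d_j|+\sum_i(|b_{ji}|+|c_{ji}|)\le2^{-n}/K,\qquad s_j\ge\underline s>0,
\tag{3.1}
$$

with $\underline s\le1$. Put $\delta=p-2$ and $T_j=\rho^{-4j-2}$.

For a Lipschitz function $f$, let $\|f\|_{\rm Lip}$ be the least $\Lambda$ such that

$$
|f(x)-f(x')|\le\Lambda\|x-x'\|_\infty,\qquad |f(x)|\le\Lambda\max(1,\|x\|_\infty).
$$

We work with functions $F(x)=\sum_i\lambda_ix_i^2+f(x)$, where $f$ is Lipschitz. This decomposition is unique, and we set $\|F\|_*=\sum_i|\lambda_i|+\|f\|_{\rm Lip}$. Note that

$$
\begin{aligned}
|F(x)|&\le\|F\|_*\max(1,\|x\|_\infty)^2,\\
|F(x)-F(x')|&\le\|F\|_*(1+\|x\|_\infty+\|x'\|_\infty)\|x-x'\|_\infty .
\end{aligned}
\tag{3.2}
$$

**Lemma 3.1.** *For every $j$:*

1. *$\|q_j\|_*\le1$, $\|v_j\|_*\le1$, and $\|\Gamma_jF\|_*\le2\|F\|_*$;*
2. *$\|x_j(k)\|_{L^p}\le1$, and $\|x_j(k+t)-x_j(k)\|_{L^p}\le\rho$ for $0\le t\le T_{j-1}$.*

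*Proof.* (1) By (3.1), both $\|q_j\|_*$ and $\|\sqrt{q_j}\|_{\rm Lip}$ are at most $2^{-n}$.

Suppose that $\|s_i\|_{\rm Lip}\le1$ and $\|v_i\|_*\le1$. Replacing $x_i$ by $s_i(x)N$ multiplies both $\|x-x'\|_\infty$ and $\max(1,\|x\|_\infty)$ by at most $\max(1,|N|)$. Since $E\max(1,N^2)\le2$, Minkowski's inequality gives

$$
\|\Gamma_if\|_{\rm Lip}\le2\|f\|_{\rm Lip},\qquad \|(\Gamma_if^2)^{1/2}\|_{\rm Lip}\le2\|f\|_{\rm Lip}.
$$

Also $\Gamma_i(x_i^2)=v_i$, so $\|\Gamma_iF\|_*\le2\|F\|_*$. If these bounds hold for all $i<j$, then $\|s_j\|_{\rm Lip}$ and $\|v_j\|_*$ are at most $2^{j-1}2^{-n}\le1$. This closes the induction.

(2) We use the following inequality [15, Proposition 2.1]: if $p\ge2$ and $E[Y\mid X]=0$, then

$$
\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2 .
$$

If every $\|x_i(k)\|_{L^p}\le1$, then $\|\eta_j(k)\|_{L^p}\le1/2$ by (3.1). Hence

$$
\|x_j(k+1)\|_{L^p}^2\le(1-h_j)^2+h_j\le1 .
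$$

Apply the same inequality to the partial sums of $\mu_j\eta_j$. It bounds the increment over $t$ steps by $th_j+\sqrt{th_j}$. For $t\le T_{j-1}$ we have $th_j\le\rho^2/2$, so this is at most $\rho$. ∎

The error at scale $j$ will be measured by the seminorm

$$
[F]_j=\sup_{k\ge0}E\left|E_k\frac1{T_j}\sum_{t=k}^{k+T_j-1}F(x(t))\right|.
$$

Since $T_{j-1}$ divides $T_j$, the tower property gives $[F]_j\le[F]_{j-1}$. Below, $M$ denotes quantities bounded by $(2n/\underline s)^{C_0}$ for an absolute constant $C_0$.

The next lemma eliminates one node. It is essential that the error inherited from faster nodes enters linearly.

**Lemma 3.2.** *If $\|F\|_*\le1$ and $F$ depends only on $x_j,\dots,x_n$, then*

$$
[F-\Gamma_jF]_j\le M\bigl([q_j-v_j]_{j-1}+\rho^\delta\bigr).
$$

*Proof.* Fix $k$. Write $u_t=x_j(t)$, and freeze the slower variables at $z=(x_{j+1}(k),\dots,x_n(k))$. Let $v=v_j(z)$ and $G=F-\Gamma_jF$. Then $\|G\|_*\le3$ and

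$$
G(u,z)=\lambda_j(u^2-v)+f(u,z)-E_Nf(\sqrt vN,z).
$$

We use Stein's bounds [6, Lemma 2.4]. For a 1-Lipschitz function $g$, the bounded solution of

$$
\phi_0'(w)-w\phi_0(w)=g(w)-Eg(N)
$$

satisfies $|\phi_0|\le2$ and $|\phi_0'|\le1$, and $\phi_0'$ is 2-Lipschitz. It is given by an explicit integral, so it depends measurably on parameters.

Take $g(w)=f(\sqrt vw,z)/\sqrt v$, and put $\phi(u)=\phi_0(u/\sqrt v)-\lambda_ju$. Then

$$
v\phi'(u)-u\phi(u)=G(u,z),\qquad |\phi(u)|\le2+|u|.
$$

Since $v\ge\underline s^2$, the function $\phi'$ is bounded by $M$ and is $M$-Lipschitz. It is therefore also $\delta$-Hölder with constant $M$.

Let $\psi(u)=\int_0^u\phi$. The increment $\Delta_t=u_{t+1}-u_t$ satisfies

$$
E_t\Delta_t=-h_ju_t,\qquad E_t\Delta_t^2=h_j^2u_t^2+2h_jq_j(x(t)),\qquad \|\Delta_t\|_{L^p}\le\mu_j .
$$

The second-order Taylor remainder of $\psi$ is at most $M|\Delta_t|^p$. Thus, for $t\ge k$,

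$$
h_j^{-1}E_t[\psi(u_{t+1})-\psi(u_t)]=G(u_t,z)+\phi'(u_t)\bigl(q_j(x(t))-v\bigr)+R_t,
$$

with $E|R_t|\le M\rho^\delta$.

For $k\le t<k+T_j$, each slower variable has moved by at most $\rho$ in $L^p$, by Lemma 3.1. By (3.2), we may replace $G(u_t,z)$ by $G(x(t))$, and $v$ by $v_j(x(t))$, at a cost of $M\rho$ in $L^1$. Hence

$$
G(x(t))=h_j^{-1}E_t[\psi(u_{t+1})-\psi(u_t)]-\phi'(u_t)\,(q_j-v_j)(x(t))+R_t',
\tag{3.3}
$$

with $E|R_t'|\le M\rho^\delta$.

Average (3.3) over the window and apply $E_k$. The first term telescopes, and contributes at most $M/(h_jT_j)=2M\rho^2$ in $L^1$.

For the second term, divide the window into blocks of length $T_{j-1}$. In the block starting at $l$, replace $\phi'(u_t)$ by $\phi'(u_l)$. By Hölder's inequality, Lemma 3.1 and (3.2), this costs at most

$$
M\|u_t-u_l\|_{L^p}^\delta\,\|(q_j-v_j)(x(t))\|_{L^{p/2}}\le M\rho^\delta .
$$

The factor $\phi'(u_l)$ is bounded by $M$ and is known at time $l$. Conditioning at that time bounds the remaining block average by $M[q_j-v_j]_{j-1}$. Averaging over the blocks completes the proof. ∎

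**Theorem 3.3 (Averaging over $n$ scales).** *Let $B\ge2$. Suppose that a network has coefficients bounded in absolute value by $B$, and that $s_j\ge1/B$ everywhere for every $j$. For every $(p,K)$-admissible noise,*

$$
|\mathcal P_2(\Theta_\rho)-v_n|\le B^{C_Kn^3}\rho^{p-2},
$$

*where $C_K$ depends only on $K$.*

*Proof.* Assume first that (3.1) holds, and let

$$
e_j=\sup\{[F-\Pi_jF]_j:\|F\|_*\le1\}.
$$

Then $e_0=0$ and $[q_j-v_j]_{j-1}\le e_{j-1}$. Write

$$
F-\Pi_jF=(F-\Pi_{j-1}F)+(\Pi_{j-1}F-\Gamma_j\Pi_{j-1}F).
$$

Lemmas 3.1 and 3.2 give $e_j\le e_{j-1}+2^nM(e_{j-1}+\rho^\delta)$. Therefore $e_n\le(1+2^nM)^n\rho^\delta$.

Take $F=x_n^2$, for which $\Pi_nF=v_n$. The average of $Ex_n(t)^2$ over every window of length $T_n$ is within $e_n$ of $v_n$. The same is then true of $\mathcal P_2$.

In general, set $W=2^n(2n+1)KB$ and divide $x_j$ by $W^{\operatorname{lev}(j)+1}$. This divides each $b_{ji}$ by $W$, and divides $c_{ji}$, $d_j$ and $s_j$ by $W^{\operatorname{lev}(j)+1}$. The new network satisfies (3.1) with $\underline s=B^{-1}W^{-n}$. Undoing the scaling multiplies the error by at most $W^{2n}$. Since $W\le B^{O(n)}$ and $M\le B^{O(n^2)}$, with constants depending only on $K$, the result follows. ∎

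## 4. Variance Circuits and the Complexity of the Norm

### 4.1. Variance Circuits

A *gate* is a function of one or two positive inputs of the form

$$
G(s)=\Bigl(\sum_iE(c_i+b_is_i|N|)^2\Bigr)^{1/2}
=\Bigl(\sum_i(c_i^2+2\chi b_ic_is_i+b_i^2s_i^2)\Bigr)^{1/2},\qquad b_i\ne0 .
$$

It satisfies $G(s)\ge\gamma_*^{-1/2}|b_i|s_i>0$. A *circuit* is a finite composition of gates with rational coefficients. The one-input gate with $b=1$ and $c=0$ is called a *copy*.

Put

$$
\mathcal I=[0.9,5.1],\qquad Z_0=[0.9,1.1],\qquad Z_1=[4.9,5.1].
$$

The last two intervals will represent false and true.

**Lemma 4.1.** *Every polynomial that is strictly positive on $\mathcal I^k$ is a limit of circuits in $C^1(\mathcal I^k)$.*

*Proof.* Let $\mathcal R$ be the set of strictly positive $C^1$-limits of circuits. A gate is jointly smooth in its inputs and coefficients. Hence $\mathcal R$ is closed under gates with real coefficients. These include positive scalings, the map $(s_1,s_2)\mapsto(s_1^2+s_2^2)^{1/2}$, and

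$$
\Lambda_t(s)=\bigl((s+t)^2+\beta t^2\bigr)^{1/2},\qquad \beta=\chi^{-2}-1>0,
$$

which has $b=1$ and $c=t/\chi$.

On compact subsets of $(0,\infty)$, we have $\Lambda_t(s)=s+t+O(t^2)$ and $\Lambda_t'(s)=1+O(t^2)$. If $f\in\mathcal R$ and $f+\tau>0$, the $m$-fold iterate of $\Lambda_{\tau/m}$ applied to $f$ therefore tends to $f+\tau$ in $C^1$. Thus $f+\tau\in\mathcal R$.

Let $\mathcal H$ consist of the functions $f$ such that $f+\tau\in\mathcal R$ for one, and hence every, $\tau>-\min f$. This set is closed in $C^1$ and contains the coordinates. It is preserved by adding constants and by positive scalings. For $f,g\in\mathcal H$, the following limits hold in $C^1$ as $R\to\infty$:

$$
\begin{aligned}
\sqrt2\bigl((f+R)^2+(g+R)^2\bigr)^{1/2}-2R&\to f+g,\\
2\sqrt\beta R\bigl(\Lambda_{-R}(f+R)-\sqrt\beta R\bigr)&\to f^2,\\
\bigl((f-R)^2-R^2\bigr)/(2R)&\to-f .
\end{aligned}
$$

They show, in turn, that $\mathcal H$ is closed under sums, squares and negation. So it is an algebra containing all polynomials, and its strictly positive elements lie in $\mathcal R$. ∎

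Only four circuits are needed. They are chosen once, independently of the problem instance.

**Corollary 4.2.** *There are circuits $\mathsf{Nand}:\mathcal I^2\to\mathcal I$ and $\mathsf Q_\exists,\mathsf Q_\forall,\mathsf D:\mathcal I\to\mathcal I$ with the following properties.*

1. *$\mathsf{Nand}(Z_a\times Z_b)\subset Z_{1-ab}$ for $a,b\in\{0,1\}$.*
2. *$\mathsf Q_\exists(s)\in Z_0$ if $s^2\le7$, and $\mathsf Q_\exists(s)\in Z_1$ if $s^2\ge9$.*
3. *$\mathsf Q_\forall(s)\in Z_0$ if $s^2\le17$, and $\mathsf Q_\forall(s)\in Z_1$ if $s^2\ge19$.*
4. *$\mathsf D$ has a fixed point $s_*\in(2.5,3.5)$, computable within $1/R$ in time polynomial in $R$. For $s\in\mathcal I$, the iterate $\mathsf D^{m+1}(s)$ lies in $Z_0$ if $s\le s_*-2^{-m}$, and in $Z_1$ if $s\ge s_*+2^{-m}$.*

*Proof.* For (1)–(3), choose continuous functions with values in $[1,5]$ that equal $1$ or $5$ on the prescribed disjoint compact sets. Approximate them within $0.1$, using Weierstrass's theorem and Lemma 4.1.

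For (4), choose a $C^1$ function with values in $[1,5]$ that is at most $1.05$ to the left of $2.5$, is at least $4.95$ to the right of $3.5$, and has derivative at least $3$ in between. Let $\mathsf D$ approximate it within $0.05$ in $C^1$.

On $[2.5,3.5]$, the function $\mathsf D(s)-s$ changes sign and has derivative at least one. Its unique zero $s_*$ can be located by a grid search. While an orbit stays in this interval, its distance from $s_*$ at least doubles at each step, and it remains on the same side. Once it leaves, all later iterates lie in the corresponding set $Z_0$ or $Z_1$. ∎

### 4.2. Quantifiers and Time Scales

Deciding a quantified Boolean formula

$$
Q_1z_1\cdots Q_mz_m\ \varphi(z_1,\dots,z_m)
$$

is PSPACE-complete [19]. We may assume that $\varphi$ is built from NAND gates.

**Theorem 4.3 (Hardness of the long-run norm).** *Fix $p\in(2,3]$, $K\ge1$ and a rational $\gamma\in(1,\gamma_*)$. From a quantified Boolean formula one can construct, in polynomial time, a rational layered system of some dimension $n$ such that, for every $(p,K)$-admissible noise,*

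$$
\mathcal P_2\le2\ \text{ if the formula is false},\qquad
\mathcal P_2\ge3\gamma^n\ \text{ if it is true}.
$$

*Proof.* We build a network with three kinds of nodes.

- A *source* has no parents and has $d_j=1$. Thus $s_j=1$.
- A *reader* has $q_j=(c+b|x_i|)^2$, where $b,c>0$ and $i>j$ is a source. Thus $s_j=c+b|x_i|$.
- A *gate node* has $d_j=0$ and one or two parents $i<j$, none a source, with $b_{ji}\ne0$.

For a gate node, the definition in Section 3 gives inductively

$$
s_j^2=\mathbf E_{<j}\sum_i\bigl(c_{ji}^2+2\chi b_{ji}c_{ji}s_i+b_{ji}^2s_i^2\bigr).
\tag{4.1}
$$

Here all the $s_i$ are functions of source variables only. The operator $\mathbf E_{<j}$ integrates the sources of index less than $j$ as independent standard Gaussians. If the inputs do not depend on any such source, node $j$ simply applies its gate. Circuits can therefore be implemented by gate nodes, with copies inserted to make the two parents of a node distinct.

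[*The network.*] Let $R$ be an integer that is at least the size of the formula and at least a constant $R_0$ fixed below. Choose a rational $c$ with

$$
|c+0.7/R-s_*|\le0.05/R .
$$

Associate a source $g_l$ with each Boolean variable $z_l$. List the nodes, from fastest to slowest, as follows.

1. For each $l$, a reader with value $c+|g_l|/R$, followed by $\lceil\log_2(20R)\rceil+1$ successive instances of $\mathsf D$.
2. An implementation of $\varphi$ by $\mathsf{Nand}$ circuits, acting on the outputs of step 1.
3. For $l=m,m-1,\dots,1$: the source $g_l$, then a copy of the preceding circuit's output, then the circuit $\mathsf Q_{Q_l}$ applied to that copy.

There are $O(R\log R)$ nodes. By (4.1), the copy following $g_l$ takes the root mean square of its input over $g_l$. No other node performs any averaging.

[*Evaluation with truncated readers.*] Replace $|g_l|$ by $\min(|g_l|,R)$ in the reader values, and let $\tilde s_j$ be the resulting solution of (4.1). The reader values now lie in $\mathcal I$. So do the inputs and outputs of all instances of the four circuits.

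Say that $g_l$ *reads* $0$ if $|g_l|\le0.6$, and *reads* $1$ if $|g_l|\ge0.8$. Each event has Gaussian probability greater than $0.4$. In these cases the reader value is at most $s_*-0.05/R$, or at least $s_*+0.05/R$, respectively. By Corollary 4.2, whenever all sources read bits, the output of step 2 encodes the value of $\varphi$ on those bits.

We claim that after $g_l$ and $\mathsf Q_{Q_l}$ have been processed, the output encodes

$$
Q_lz_l\cdots Q_mz_m\ \varphi
$$

whenever $g_1,\dots,g_{l-1}$ read bits. Fix such values of these sources, and suppose that the preceding output is correct. Let $V$ be its mean square over $g_l$. There are three cases, according to the truth values for $z_l=0$ and $z_l=1$:

$$
\begin{array}{ll}
\text{both false:}&V\le0.8(1.1)^2+0.2(5.1)^2<7,\\[2pt]
\text{exactly one true:}&9<0.4(4.9)^2\le V\le0.4(1.1)^2+0.6(5.1)^2<17,\\[2pt]
\text{both true:}&V\ge0.8(4.9)^2>19 .
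\end{array}
$$

Corollary 4.2 proves the claim by downward induction. The final truncated output is a constant, which lies in $Z_0$ or $Z_1$ according to the truth of the formula.

[*Removing the truncation.*] Take $L^2$-norms over the Gaussian sources. At a reader,

$$
\|s_j-\tilde s_j\|_{L^2}\le\|(|N|-R)^+\|_{L^2}\le e^{-R^2/4}.
$$

At a gate node, $s_j$ is a conditional $L^2$-norm of the vector $(c_{ji}+b_{ji}s_i|N|)_i$. Minkowski's inequality gives

$$
\|s_j-\tilde s_j\|_{L^2}\le\sum_i|b_{ji}|\,\|s_i-\tilde s_i\|_{L^2}.
$$

The gate coefficients belong to a fixed finite set. The final error is therefore at most $e^{O(R\log R)-R^2/4}$, which is below $0.1$ if $R_0$ is large enough. The actual output lies in $[0.8,1.2]$ for a false formula, and in $[4.8,5.2]$ for a true one.

[*Layering.*] Give each node the level equal to the length of the longest path to it from a source. Sources have level zero and readers have level one. Subdivide every edge $i\to j$ that skips levels by copies, and list those copies immediately after $i$. No source lies between $i$ and its copies, so the values in (4.1) are unchanged. We obtain a layered network with $n_0=R^{O(1)}$ nodes.

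[*Amplification.*] Fix a rational $b\ge3/2$ with $\gamma<b^2<\gamma_*$. Append a chain of $J$ gates

$$
\Phi(s)=b\,(s^2-2\chi s+1)^{1/2}.
\tag{4.2}
$$

The function $\Phi$ increases on $[\chi,\infty)$, and

$$
\Phi(\chi)=b\sqrt{1-\chi^2}>\chi,\qquad \Phi(1/\chi)=b\sqrt{1-\chi^2}/\chi<1/\chi .
$$

It therefore preserves $[\chi,1/\chi]$, which contains $[0.8,1.2]$. With $n=n_0+J$, a false formula gives $v_n\le\pi/2$.

On the other hand, $\Phi(s)\ge b(s-1)$, so $\Phi(s)-3\ge b(s-3)$. A true formula gives

$$
v_n\ge(3+1.8\,b^J)^2\ge9+3b^{2J}.
$$

Take $J$ to be a constant multiple of $n_0$, large enough that $b^{2J}\ge\gamma^n$.

[*Choice of time scales.*] Sources and readers have $s_j\ge1$. At a gate node, $\inf s_j\ge\gamma_*^{-1/2}|b_{ji}|\inf s_i$ for each parent $i$. Theorem 3.3 thus applies with $B=2^{O(n)}$. A choice $\rho=2^{-O(n^4)}$ makes

$$
|\mathcal P_2(\Theta_\rho)-v_n|\le0.4
$$

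for all $(p,K)$-admissible laws at once. The entries of $\Theta_\rho$ have polynomial bit length, and the two asserted bounds follow. ∎

**Remark 4.4.** The base in Proposition 2.3 is sharp without any complexity assumption. Take one source, of index $1$, followed by $n-1$ gates (4.2). Then $v_n\le\pi/2$, so $\mathcal P_2\le2$ for small $\rho$. Equation (2.4) gives $\varpi(L)\ge b^{2(n-1)}$, and $b^2$ can be arbitrarily close to $\gamma_*$.

### 4.3. Polynomial Space and the $H_2$-Norms

Call a scalar law $\nu$ *samplable* if a polynomial-space algorithm, given $m$ in unary and polynomially many fair bits, outputs a rational number of polynomial length whose law is within $2^{-m}$ of $\nu$ in quadratic Wasserstein distance. The standardized Gaussian, uniform and symmetric two-point laws are samplable.

The next proof discretizes the chain and uses repeated squaring in small space, as in [17, 5]. Formula (2.2) allows the truncation, because it reduces the task to first absolute moments.

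**Theorem 4.5.** *Let the noise coordinates be independent, with a fixed samplable law. Given a stable rational system and $m$ in unary, one can compute $\mathcal P_2$ within $2^{-m}$ in polynomial space.*

*Proof.* Put $\epsilon=2^{-m}/(4H)$. By (2.2), it suffices to compute each $E|x_{\infty,i}|$ within $4\epsilon$. All parameters chosen below have polynomial bit length.

First choose a power of two $T$ with $2H^2\theta^T\le\epsilon$. By Lemma 2.1, replacing $x_\infty$ by $x(T)$ costs at most $\epsilon$.

Next let $\eta=\epsilon/(16H^4)$. Use the sampler to obtain $\tilde\xi(k)$ with $E\|\tilde\xi(k)-\xi(k)\|^2\le\eta^2$, coupled independently at different times. Starting from zero, let $\tilde x(k+1)$ be $\Psi(\tilde x(k),\tilde\xi(k))$ rounded to a dyadic grid, with error at most $\eta$ in the $S$-norm. By (2.1), the errors $e_k=[\![x(k)-\tilde x(k)]\!]$ satisfy

$$
e_{k+1}\le\theta e_k+H(1+2H^2+e_k)\eta+\eta .
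$$

Since $\theta+H\eta\le1-1/(4H)$, we get $e_k\le16H^4\eta=\epsilon$. In particular, $[\![\tilde x(k)]\!]\le3H^2$.

Kill the rounded chain when it leaves the ball of radius $R$. This happens by time $T$ with probability at most $9H^4T/R^2$. By Cauchy–Schwarz, killing changes $E|\tilde x_i(T)|$ by at most $9H^4\sqrt T/R$. Choose $R$ to make this at most $\epsilon$.

We now have a substochastic matrix $Q$ on a set of $D$ states, where $\log D$ is polynomial. Each entry can be computed in polynomial space by enumerating the sampler's bits.

Compute the entries of $Q^T$ by recursive squaring, rounding down to multiples of $2^{-m'}$ at each stage. In the maximum row-sum norm, each stage at most doubles the error and adds $D2^{-m'}$. A polynomial $m'$ makes the total error at most $\epsilon/R$. The recursion has depth $\log_2T$, and each call stores only a few indices and an accumulator. It therefore uses polynomial space. Summing the row of the initial state against $|x_i|$ finishes the computation, with a last error of at most $\epsilon$. ∎

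**Corollary 4.6 (The long-run norm).** *Fix a rational $\gamma\in(1,\gamma_*)$.*

1. *Let the noise coordinates be independent, with a fixed samplable law that has a finite moment of some order above two. Distinguishing $\mathcal P_2\le2$ from $\mathcal P_2\ge3\gamma^n$ is PSPACE-complete, both for stable systems and for layered systems.*
2. *For layered systems with Gaussian noise, $n\varpi(L)$ is a polynomial-time estimate within $n\gamma_*^n$, while estimation within $\gamma^n$ is PSPACE-hard.*
3. *For the noise in (1), unless $\mathrm{NP}=\mathrm{PSPACE}$, no sound system of polynomial-size, polynomial-time verifiable certificates proves $\mathcal P_2<3\gamma^n$ for every layered system with $\mathcal P_2\le2$.*

*Proof.* The first two assertions follow from Proposition 2.3 and Theorems 4.3 and 4.5. Certificates as in (3) would put the false quantified Boolean formulas in NP. ∎

Item (3) covers, in particular, rational solutions of polynomial bit length to matrix inequalities that can be written down in polynomial time.

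**Corollary 4.7 (The discounted norm).** *Fix a rational $\gamma\in(1,\gamma_*)$ and any $(p,K)$-admissible family of noise laws. If the rational discount $\alpha<1$ is part of the input, estimating $\mathcal E_2^\alpha$ within $\gamma^n$ is PSPACE-hard for layered systems.*

*Proof.* Use the system of Theorem 4.3 with $1-\alpha=1/(64H^6)$. By (2.3), the quantity $(1-\alpha)\mathcal E_2^\alpha$ is at most $9/4$ for a false formula and at least $3\gamma^n-1/4$ for a true one. The ratio of these bounds exceeds $\gamma^n$. ∎

### 4.4. Nonnegative Gains and Finite Memory

The reduction above uses slow modes and coefficients $b_{ji},c_{ji}$ of opposite signs. Both are allowed in (1.1). Removing them still does not lead to a polynomial-time formula for the norm, unless #P problems can be solved in polynomial time.

**Proposition 4.8.** *For Gaussian noise, computing $\mathcal P_2$ within $2^{-m}$, with $m$ given in unary, is #P-hard under polynomial-time Turing reductions. This holds even when $A=0$, $\mathcal L$ is nilpotent, and all entries of $\sigma_x$ and $\bar\sigma_x$ are nonnegative.*

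*Proof.* Counting the maximum cuts of a graph is #P-hard [9]. By treating components separately, we may assume that the graph is connected, with $\ell\ge2$ vertices. Let $\Delta$ be its oriented vertex–edge incidence matrix. For rational $c>0$ and $t\ge0$, consider the state $(g,u,y)\in\mathbb R^{\ell+2}$ governed by

$$
\begin{aligned}
g(k+1)&=\Delta\,\omega'(k),\\
u(k+1)&=\omega_0(k)+t\sum_{i=1}^\ell(c+|g_i(k)|)\varepsilon_i(k),\\
y(k+1)&=(1+|u(k)|)\varepsilon_{\ell+1}(k),
\end{aligned}
$$

where $\omega=(\omega_0,\omega')$. This system has the stated properties. With $g$ centered Gaussian of covariance $\Delta\Delta^\top$ and $V=\sum_i(c+|g_i|)^2$,

$$
\mathcal P_2=2+t^2EV+2\chi E\sqrt{1+t^2V}.
$$

The value $EV$ is explicit. An oracle for the norm thus evaluates the Lipschitz function $f(\tau)=E\sqrt{1+\tau V}$ to any polynomial number of bits.

Set $M=100\ell^3$. We have

$$
f^{(j)}(0)=j!\binom{1/2}{j}EV^j,\qquad |f^{(j+1)}(\tau)|\le(j+1)!\,EV^{j+1}\quad(\tau\ge0).
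$$

These moments are at most exponential in a polynomial of $\ell$ and $\log c$, for $j\le M$. Forward differences with exponentially small steps therefore give $EV^j$, $j\le M$, to polynomially many bits. From them we obtain

$$
E\Bigl(\frac{V-\ell c^2}{2c}\Bigr)^M=E\Bigl(\|g\|_1+\frac{\|g\|^2}{2c}\Bigr)^M .
$$

Taking $c$ exponentially large gives $a=2E\|g\|_1^M/(M-1)!!$ to polynomially many bits.

For $s\in\mathbb R^\ell$, put $q(s)=\|\Delta^\top s\|^2$ and $X_s=(\langle s,g\rangle^+)^M$. Then $2EX_s/(M-1)!!=q(s)^{M/2}$. On $\{\pm1\}^\ell$, $q(s)$ is four times the size of the cut. Let $q_*\le2\ell^2$ be its maximum, and let $Z\ge2$ be the number of maximizers.

For distinct sign vectors $s,s'$, we claim that $q((s+s')/2)\le q_*-1$. This is immediate if $s'=-s$. Otherwise $(s-s')/2$ is a nonconstant integer vector, so $q((s-s')/2)\ge1$ by connectivity, and the parallelogram identity proves the claim.

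Now $\|g\|_1^M=\max_sX_s$ and $\min(X_s,X_{s'})\le X_{(s+s')/2}$. Hence

$$
\sum_sX_s-\sum_{\{s,s'\}}X_{(s+s')/2}\le\|g\|_1^M\le\sum_sX_s ,
$$

where the sums run over sign vectors and unordered pairs of distinct ones. Taking expectations,

$$
|a\,q_*^{-M/2}-Z|\le4^\ell(1-1/q_*)^{M/2}\le4^\ell e^{-25\ell}.
$$

It follows that $0\le a^{2/M}-q_*<0.1$. Rounding recovers first $q_*$ and then $Z$, which is twice the number of maximum cuts. ∎

## 5. Conclusion

The stability test for a CSVIU system is linear, but its long-run $H_2$-norm can evaluate an arbitrary quantified Boolean formula. For Gaussian noise, approximating this norm is PSPACE-complete. The hardness extends to every noise with uniformly bounded moments of some order above two, and to the discounted norm when the discount is part of the input.

The Lyapunov value retains a precise role. On layered Gaussian systems it determines the norm within $n(\pi/(\pi-2))^n$, and the base cannot be lowered in polynomial time unless $\mathrm P=\mathrm{PSPACE}$.

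These are worst-case results in growing dimension, and the PSPACE-hard instances have widely separated time scales. For nonnegative gains we have proved hardness only at high precision. Whether such systems admit efficient estimates within a constant factor is left open.
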